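# On the Benefit of Second-Order Derivatives of Rigid-Body Dynamics: An Exponential Separation at Nondegenerate Gaits

Claude

*Autonomous unpublished manuscript*

**Abstract**—Second-order derivatives of rigid-body dynamics can now be computed cheaply, but it has been unclear when they make Differential Dynamic Programming (DDP) substantially faster than iterative LQR (iLQR). This paper proves an exponential gap in iteration count at every nondegenerate, locally optimal periodic gait. The setting is continuous-time trajectory optimization in inverse-dynamics form, with an analytic time-invariant model, positive torque weights, and both endpoints on the gait. Over $T$ strides, the local contraction factor of iLQR is at best $1-\Theta(T^{-2})$, and we determine the constant. With an Armijo line search, iLQR needs $\Omega(1/\varepsilon)$ iterations, in the worst case over horizons and nearby starts, to bring the cost per stride within $\varepsilon$ of that of the gait. A continuation method built from exact DDP steps needs only $O(\log^2(1/\varepsilon))$ iterations. This holds for all long horizons and all starts in a $C^4$ neighborhood of fixed radius. The gap comes from time-shift symmetry, which the exact Hessian respects and the iLQR Hessian breaks. Under smoothness and stabilizability assumptions, we also prove a local slowdown for time-invariant discrete-time systems, which may be underactuated and need not move periodically.

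## I. Introduction

Optimization-based control of robots usually relies on iLQR [1], [2], which linearizes the dynamics. DDP [3] also keeps their second-order (SO) derivatives. Singh, Russell, and Wensing [4] gave analytical algorithms for these derivatives, with the aim of making full SO optimization practical. The contraction needed by DDP can be evaluated at the same order of cost as the first-order (FO) derivatives [5]–[7]. The remaining question is how many iterations the extra term saves.

Existing theory gives only a partial answer. On a fixed problem, DDP converges quadratically once it is close enough to a solution [8]. Baumgärtner et al. [9] characterized the linear rate of iLQR by a pair of matrix inequalities, but did not study its dependence on the horizon. Roulet et al. [10] showed that regularized iLQR itself converges quadratically when there is no control cost and the linearized dynamics are surjective. Horizon-independent analyses such as [11] assume a uniform SO sufficient condition. Numerical comparisons favor one method or the other, depending on the task [5], [12]. We know of no published theorem that separates the two methods on a whole class of robot motions.

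Gaits form such a class. If the model and the cost do not depend on time, a time shift of a gait is again a gait. Slowly advancing or delaying the phase therefore costs almost nothing. The iLQR model instead charges for the full change of torque at each instant, so it corrects timing errors very slowly. The SO derivatives cancel this charge exactly.

Quadratic convergence alone does not show that DDP profits from the cancellation. The near-optimal motions lie in a narrow curved valley, and our Newton estimate applies only within distance of order $T^{-2}$ of the solution. We show that the valley can be followed in polylogarithmically many steps.

Several ideas are borrowed. The time-shift degeneracy is classical in periodic optimal control [13], and it causes phase diffusion in wave trains [14]. Our lower bounds adapt the energy argument for slow motion [15] and the information-propagation argument for FO methods [16]. The upper bound uses Agmon weights [17], polynomial predictors [18], and Newton steps along a regularization path [19].

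### Contributions

For every nondegenerate gait of problem (2) below, with the endpoints on the gait, we prove the following.

1. The local rate of iLQR is governed by an eigenvalue $(\pi^2S/m+o(1))/T^2$. The constants $S$ and $m$ are computed from one stride (Theorem 1).
2. From suitable starts arbitrarily near the gait, iLQR with any damping and a bounded Armijo step needs $\Omega(T^2)$ iterations to reach cost error of order $T^{-2}$ per stride (Theorem 2). Accelerated variants with bounded coefficients that stay near the gait need $\Omega(T)$ (Theorem 3).
3. From every start in a $C^4$ neighborhood of horizon-independent radius, $O(\log^2(1/\varepsilon))$ exact DDP steps reach cost error $\varepsilon$ per stride (Theorem 4).

Theorem 5 gives a local slowdown for discrete-time systems. The Appendix shows that nondegenerate gaits exist. All counts assume exact solution of the linear-quadratic subproblems.

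## II. Trajectory Optimization Background

**Rigid-Body Dynamics:** Let $q\in\mathbb R^n$ be generalized coordinates, with angles lifted to the real line. The Inverse Dynamics are

$$\tau=\mathrm{ID}(q,\dot q,\ddot q)=M(q)\ddot q+b(q,\dot q),\qquad M\succ0, \tag{1}$$

where $b$ collects Coriolis, gravity, friction, and compliant contact forces.

**Optimal Control Problem:** With $(q,\dot q)$ prescribed at both ends, we minimize

$$J(q)=\int_0^T L(q,\dot q,\ddot q)\,dt,\qquad L=\tfrac12\tau^\top R\tau+\ell(q,\dot q). \tag{2}$$

Here $R\succ0$ and $\ell$ is convex. The functions $M,b,\ell$ are real analytic and independent of time.

This is a continuous-time version of the penalty formulation in [20], where the unactuated rows of $\tau$ receive large weights. Tracking a constant-velocity reference on level ground fits (2) in the frame of the reference. Impacts and prescribed contact schedules do not.

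The gradient of $J$ is the Euler–Lagrange expression

$$E(q)=L_q-\tfrac{d}{dt}L_{\dot q}+\tfrac{d^2}{dt^2}L_{\ddot q},$$

whose leading term is $MRM\,q^{(4)}$.

**FO and SO Steps:** Write $\mathsf j\xi=(\xi,\dot\xi,\ddot\xi)$. The iLQR Hessian and the exact Hessian are

$$B_q(\xi,\xi)=\int\Big(\big|R^{1/2}\,\partial\mathrm{ID}[\mathsf j\xi]\big|^2+\partial^2\ell[(\xi,\dot\xi),(\xi,\dot\xi)]\Big)dt,$$

$$A_q(\xi,\xi)=B_q(\xi,\xi)+\int\tau^\top R\,\partial^2\mathrm{ID}[\mathsf j\xi,\mathsf j\xi]\,dt.$$

The last term contracts the tensor computed in [4]. With $\ddot q$ as the control, the state equation is linear. A DDP step is then the Newton step with $A_q$, and an iLQR step is the Gauss–Newton step with $B_q$. Taking $\tau$ as the control gives the same iLQR subproblem with a different rollout.

**Gaits:** Time is measured in strides. A *gait* is a nonconstant solution of $E(\gamma)=0$ with $\gamma(t+1)=\gamma(t)+d$. The shift $d$, possibly zero, must leave $M,b,\ell$ unchanged. Time shifts of $\gamma$ are also solutions, so $E'(\gamma)\dot\gamma=0$.

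The distance of a perturbation from a local time shift is

$$d_j(\xi)=\min_s\|\xi-s\dot\gamma\|_{H^2(j,j+2)},\qquad j\in\mathbb Z.$$

The gait is *nondegenerate* if there is $c>0$ such that, for all compactly supported $\xi\in H^2(\mathbb R)$,

$$A_\gamma(\xi,\xi)\ge c\sum_jd_j(\xi)^2, \tag{A1}$$

$$B_\gamma(\xi,\xi)\ge c\|\xi\|_{H^2}^2. \tag{A2}$$

Condition (A1) is the SO sufficient condition up to local time shifts. Condition (A2) says that the iLQR subproblems are uniformly well posed. It is automatic when $\partial^2\ell\succ0$, since $B_\gamma$ then controls $\xi$, $\dot\xi$, and hence $M\ddot\xi$.

**Notation:** Through Sec. V, $\gamma$ is a fixed nondegenerate gait and $T\ge T_0$ is an integer. Admissible motions are $q\in\gamma+H_0^2(0,T)$, and perturbations are extended by zero. The cost error per stride is

$$e(q)=\big(J(q)-J(\gamma)\big)/T.$$

An unmarked norm is the $L^2$ norm. We also use $\|\xi\|_*=\max_j\|\xi\|_{H^2(j,j+1)}$, which controls the $C^1$ norm. The positive constants $c,C,T_0$ depend on the model, cost, gait, and line-search parameters. They never depend on $T$ or on the accuracy.

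Let $\mathcal U$ be the set of admissible $q$ with $\|q-\gamma\|_*\le a_1$, where $a_1$ is a small constant. Since $L$ is quadratic in $\ddot q$, Sobolev's inequality on unit intervals gives, for $q\in\mathcal U$,

$$|A_q(\xi,\xi')|+|B_q(\xi,\xi')|\le C\sum_j\|\xi\|_{H^2(j,j+1)}\|\xi'\|_{H^2(j,j+1)}. \tag{3}$$

The same bound holds for $B_q-B_\gamma$ with an extra factor $a_1$. Thus (A2) holds for $B_q$ throughout $\mathcal U$.

## III. Time-Warp Calculus

### A. The Symmetry Identity

A *pair* $(\psi,\eta)$ consists of a smooth scalar function $\psi$ with compact support in $(0,T)$ and a function $\eta\in H_0^2$. Its *strain* is

$$v=(\eta,\dot\eta,\ddot\eta,\dot\psi,\ddot\psi).$$

Suppose that $q(s-\psi(s))=y(s)$ and $\theta=1-\dot\psi>0$. Changing variables gives

$$J(q)=\int\Lambda(\mathsf jy,\dot\psi,\ddot\psi)\,ds,\qquad 
\Lambda=\theta\,L\Big(y,\frac{\dot y}{\theta},\frac{\ddot y}{\theta^2}+\frac{\dot y\,\ddot\psi}{\theta^3}\Big). \tag{4}$$

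Because $L$ is time-invariant, $\Lambda$ does not contain $\psi$ itself. Let $K_q(t)$ be the Hessian of $\Lambda$ at $(\mathsf jq(t),0,0)$.

**Lemma 1.** *Let $q$ be near $\gamma$ in $C^4$. For two pairs, set $\xi_i=\psi_i\dot q+\eta_i$. Then*

$$A_q(\xi_1,\xi_2)=\int K_q(v_1,v_2)-\int E(q)\cdot\big(\psi_1\dot\xi_2+\psi_2\dot\xi_1-\psi_1\psi_2\ddot q\big). \tag{5}$$

*The identity also holds for complex data, with all products extended bilinearly.*

*Proof.* For smooth real data, define $q_\epsilon$ by $q_\epsilon(s-\epsilon\psi(s))=q(s)+\epsilon\eta(s)$. Differentiating at $\epsilon=0$ gives

$$\partial_\epsilon q_\epsilon=\xi,\qquad \partial_\epsilon^2q_\epsilon=2\psi\dot\xi-\psi^2\ddot q.$$

The second derivative of $J(q_\epsilon)$ is therefore $A_q(\xi,\xi)+\int E(q)\cdot\partial_\epsilon^2q_\epsilon$. By (4), it also equals $\int K_q(v,v)$. Polarization, density, and analytic continuation finish the proof. ∎

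### B. Phase Coordinates

Let $\chi_j(t)=\chi(t-j)$ be a smooth partition of unity, with $\chi_j$ supported in $[j-\frac12,j+\frac32]$. Define

$$\sigma_j(\xi)=\frac{\int_j^{j+1}\dot\gamma\cdot\xi}{\int_0^1|\dot\gamma|^2},\qquad \Pi\xi=\sum_{j=1}^{T-2}\sigma_j(\xi)\chi_j.$$

The operator $\Pi$ is local and smoothing: $\|\Pi\xi\|_{C^4(j,j+1)}\le C\|\xi\|_{L^2(j-1,j+2)}$. The *canonical pair* of $\xi\in H_0^2$ is $\psi=\Pi\xi$, $\eta=\xi-\psi\dot\gamma$.

**Lemma 2.** *The canonical pair satisfies*

$$\|v\|_{L^2(j,j+1)}\le C\sum_{|i-j|\le2}d_i(\xi).$$

*Consequently, $\int K_\gamma(v,v)=A_\gamma(\xi,\xi)\ge c\|v\|^2$.*

*Proof.* Both $\sigma_j$ and $\sigma_{j+1}$ are within $Cd_j$ of the minimizer that defines $d_j$. Hence

$$|\sigma_{j+1}-\sigma_j|+\|\xi-\sigma_j\dot\gamma\|_{H^2(j,j+2)}\le Cd_j.$$

Since $\sigma_{-1}=\sigma_T=0$, the omitted coefficients $\sigma_0$ and $\sigma_{T-1}$ are $O(d_{-1})$ and $O(d_{T-1})$. Now use $\sum_i\chi_i=1$ to bound $\psi-\sigma_j$ in $C^2(j,j+1)$. This gives the first claim. The second follows from (5) and (A1). ∎

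### C. Growth of the Cost

**Lemma 3.** *If $a_1$ is small enough, every $q\in\mathcal U$ satisfies*

$$\|q-\gamma\|_*^2\le CT\big(J(q)-J(\gamma)\big).$$

*Proof.* Consider the map

$$\psi\mapsto\Pi\big(\psi\dot\gamma+q\circ(\mathrm{id}-\psi)-\gamma\big)$$

on the range of $\Pi$, with the sup norm. It sends $0$ to a function of size $O(a_1)$. On a ball of radius $Ca_1$, its Lipschitz constant is $O(a_1)$, because $|\dot\gamma-\dot q\circ(\mathrm{id}-\psi)|\le Ca_1$. It therefore has a fixed point $\psi$ in that ball.

Put $\eta=q\circ(\mathrm{id}-\psi)-\gamma$. Then $(\psi,\eta)$ is the canonical pair of $\psi\dot\gamma+\eta$. Every component of $v$ except $\ddot\eta$ is uniformly $O(a_1)$.

Expand (4) with $y=\gamma+\eta$. The linear term integrates to zero, since $E(\gamma)=0$. As $\Lambda$ is quadratic in $\ddot y$, the remainder after the quadratic term is $O(a_1)|v|^2$. Lemma 2 gives

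$$J(q)-J(\gamma)\ge c\|v\|^2.$$

Finally, $|\mathsf j(q-\gamma)|\le C(|\psi|+|v|)$ at corresponding times, and $\|\psi\|_\infty\le\sqrt T\|\dot\psi\|$. ∎

In particular, $\gamma$ is the unique minimizer of $J$ on $\mathcal U$.

## IV. FO Methods on Gaits: Lower Bounds

### A. Local Rate

The derivative at $\gamma$ of the iLQR iteration with step length $\alpha$ is $I-\alpha B_\gamma^{-1}A_\gamma$. Its spectral radius is at least $1-\alpha g_T$, where

$$g_T=\inf_{0\ne\xi\in H_0^2}\frac{A_\gamma(\xi,\xi)}{B_\gamma(\xi,\xi)}.$$

By (3) and (A2), equality holds for all $\alpha$ below a constant.

Two quantities determine $g_T$. With $x=(\gamma,\dot\gamma)$ and $\tau$ evaluated along the gait, let

$$m=\int_0^1\big(\dot\tau^\top R\dot\tau+\partial^2\ell[\dot x,\dot x]\big)dt,$$

$$S=\min_{\eta\ \text{periodic}}\int_0^1K_\gamma\big((\mathsf j\eta,1,0),(\mathsf j\eta,1,0)\big)dt.$$

The first is the charge that iLQR assigns to a time shift. It is positive by (A2).

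To interpret $S$, let $F(\eta,\theta)=\int_0^1\Lambda(\mathsf j(\gamma+\eta),1-\theta,0)\,dt$. This is the cost of one stride of $\gamma+\eta$ performed in time $\theta$. Apply (A1) to a periodic $\eta$ cut off after many periods. This shows that $\partial_\eta^2F(0,1)$ is coercive modulo $\dot\gamma$. Shift invariance gives $\partial_\eta F(0,\theta)\dot\gamma=0$ for every $\theta$. Hence the minimum defining $S$ is attained. It equals the second derivative, with respect to stride duration, of the locally least cost of a stride.

**Theorem 1.** *For every nondegenerate gait, $S>0$ and*

$$\lim_{T\to\infty}T^2g_T=\pi^2S/m.$$

*Proof.* Write $\mathcal L=E'(\gamma)$, and let $\eta_*$ attain $S$. Test (5) with a compactly supported $\eta$, and use the optimality of $\eta_*$ against the periodization of $\eta$. This gives $\mathcal L(t\dot\gamma+\eta_*)=0$. In particular, $\eta_*$ is smooth.

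For $f\in C_c^\infty(0,1)$, put

$$\xi_f=f(t/T)\,\dot\gamma+T^{-1}f'(t/T)\,\eta_*.$$

Expand $\mathcal L\xi_f$ by Leibniz's rule. The terms of orders $1$ and $T^{-1}$ vanish, so

$$\mathcal L\xi_f=T^{-2}f''(t/T)\,r(t)+O(T^{-3}) \tag{6}$$

for a periodic function $r$ independent of $f$. By (5) and averaging over periods,

$$TA_\gamma(\xi_f,\xi_f)\to S\int_0^1f'^2,\qquad T^{-1}B_\gamma(\xi_f,\xi_f)\to m\int_0^1f^2.$$

Comparing the first limit with (6) yields $\int_0^1\dot\gamma\cdot r=-S$. Minimizing over $f$ gives $\limsup T^2g_T\le\pi^2S/m$. Lemma 2 and Poincaré's inequality give $g_T\ge cT^{-2}$, so $S>0$.

For the reverse inequality, choose $\xi_T$ with $B_\gamma(\xi_T,\xi_T)=T$ and $A_\gamma(\xi_T,\xi_T)\le Tg_T+T^{-2}$. Its canonical pair has $\|v\|^2\le C/T$. The functions $s\mapsto\psi(Ts)$ are thus bounded in $H_0^1(0,1)$. Any subsequence has a further subsequence that converges uniformly to some $\Psi\in H_0^1$.

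Since $\mathsf j\xi_T=\psi\,\mathsf j\dot\gamma+O(|v|)$, the normalization gives $m\int\Psi^2=1$. Equation (6) gives $TA_\gamma(\xi_T,\xi_f)\to S\int\Psi'f'$. As $A_\gamma\ge0$,

$$\liminf TA_\gamma(\xi_T,\xi_T)\ge S\int_0^1(2\Psi'f'-f'^2).$$

Let $f\to\Psi$ in $H_0^1$. The right side tends to $S\int\Psi'^2\ge\pi^2S/m$. ∎

### B. Iteration Count with a Line Search

We now treat the nonlinear iteration. Fix $\bar\alpha>0$ and $\beta\in(0,1)$. Consider any sequence $q_{k+1}=q_k+\alpha_kw_k$ with $0\le\alpha_k\le\bar\alpha$ and

$$(B_{q_k}+D_k)w_k=-DJ(q_k),\qquad J(q_{k+1})\le J(q_k)+\beta\alpha_kDJ(q_k)w_k. \tag{7}$$

The damping $D_k$ is an arbitrary bounded positive semidefinite form. This covers Armijo line searches, Levenberg–Marquardt methods, and trust-region methods with exact subproblem solutions.

Fix a smooth bump $f$, supported in $(0,1)$ and equal to $1$ on $[\frac14,\frac34]$. For small $a>0$, define the mistimed gait $q^a$ by

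$$q^a\big(s-af(s/T)\big)=\gamma(s).$$

On the middle third of the horizon, $q^a$ equals $\gamma_a=\gamma(\cdot+a)$. Expanding (4), whose linear term again vanishes, gives

$$\|q^a-\gamma\|_{C^4}\le Ca,\qquad \Delta:=J(q^a)-J(\gamma)\le Ca^2/T. \tag{8}$$

Also, $\|\gamma_a-\gamma\|_{L^2(j,j+1)}\ge ca$ for every $j$.

**Theorem 2.** *For every nondegenerate gait and all sufficiently small $a>0$, every sequence (7) with $q_0=q^a$ satisfies*

$$e(q_k)\ge ca^2/T^2\qquad\text{for all }k\le cT^2.$$

*The constant $c$ does not depend on $a$.*

*Proof.* We first show that the iterates remain in $\mathcal U$. Suppose $q_k\in\mathcal U$. The cost is nonincreasing, so Lemma 3 and (8) give $\|q_k-\gamma\|_*\le Ca$, with $C$ independent of $k$.

If $\|w\|_{H^2}=\sqrt\Delta$, then $q_k\pm w\in\mathcal U$. Lemma 3 and (3) imply

$$0\le J(q_k\pm w)-J(\gamma)\le\pm DJ(q_k)w+C\Delta.$$

Thus $DJ(q_k)$ has dual norm at most $C\sqrt\Delta$. Since $B_{q_k}$ is coercive, $\|w_k\|_{H^2}\le C\sqrt\Delta\le Ca$. Hence $q_{k+1}\in\mathcal U$.

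By (7) and coercivity,

$$J(q_k)-J(q_{k+1})\ge c\,\alpha_k\|w_k\|_{H^2}^2\ge c\|q_{k+1}-q_k\|^2.$$

The total decrease is at most $\Delta$. The Cauchy–Schwarz inequality therefore gives

$$\|q_k-q_0\|^2\le Ck\Delta\le Cka^2/T.$$

On the other hand, $\|q_0-\gamma\|^2\ge ca^2T$. For $k\le cT^2$ with $c$ small, it follows that $\|q_k-\gamma\|^2\ge ca^2T$. Then $\|q_k-\gamma\|_*\ge ca$, and Lemma 3 finishes the proof. ∎

The proof uses only the coercivity of the model Hessian. It therefore also applies to DDP if the Hessian is always convexified to dominate a fixed multiple of $\|\cdot\|_{H^2}^2$.

### C. Accelerated Methods

Next consider iterations with memory,

$$q_{k+1}=\sum_{i\le k}(a_{ki}q_i+b_{ki}w_i),\qquad \sum_ia_{ki}=1,\qquad \sum_i\big(|a_{ki}|+|b_{ki}|\big)\le\Gamma. \tag{9}$$

Here $w_i$ is an iLQR step with optional damping and an optional pull toward the start:

$$(B_{q_i}+\mu_i+\mu_i')w_i=-DJ(q_i)-\mu_i(q_i-q_0).$$

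The scalars $\mu_i\in[0,1]$ and $\mu_i'\ge0$ act through the $L^2$ product. All coefficients may be chosen adaptively, and no descent is required. Subject to the bound $\Gamma$, this includes momentum, Anderson acceleration, and extrapolation.

**Theorem 3.** *For every nondegenerate gait and all sufficiently small $a>0$, start (9) at $q_0=q^a$. If $q_0,\dots,q_k\in\mathcal U$ and $k\le cT/\log(2\Gamma)$, then $e(q_k)\ge ca^2/T^2$.*

*Proof.* Write $\langle t\rangle=\sqrt{1+t^2}$, and let $\rho=\exp(-\kappa\langle t-T/2\rangle)$ for a small constant $\kappa$. On each unit interval, $\rho$ is constant up to a relative $C^2$ error $O(\kappa)$. Applying the estimate behind (3) interval by interval gives

$$B_{q_i}(w,\rho^2w)\ge B_{q_i}(\rho w,\rho w)-C\kappa\|\rho w\|_{H^2}^2\ge c\|\rho w\|_{H^2}^2.$$

Since $E(\gamma_a)=0$, we may subtract $DJ(\gamma_a)$ from $DJ(q_i)$. The same estimate then gives

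$$|DJ(q_i)(\rho^2w)|\le C\|\rho(q_i-\gamma_a)\|_{H^2}\|\rho w\|_{H^2}.$$

Set $u_k=\max_{i\le k}\|\rho(q_i-\gamma_a)\|_{H^2}$. Testing the equation for $w_i$ with $\rho^2w_i$ yields $\|\rho w_i\|_{H^2}\le Cu_i$. Thus $u_{k+1}\le C\Gamma u_k$.

Since $q_0=\gamma_a$ on the middle third, $u_0\le Ca\exp(-\kappa T/6)$. For $k\le cT/\log(2\Gamma)$, we obtain $u_k\le Ca\exp(-\kappa T/12)$. The iterate $q_k$ is therefore still at distance at least $ca$ from $\gamma$ on the central stride. Apply Lemma 3. ∎

## V. SO Methods on Gaits: Upper Bound

### A. Preliminaries

We follow the stationary points of the regularized cost

$$J_\mu(q)=J(q)+\tfrac\mu2\|q-q_0\|^2$$

as $\mu$ decreases. The key step is a bound on the inverse of the exact Hessian that is uniform in the horizon and valid for complex $\mu$.

Let $X$ be the space of complex $C^4$ functions on $[0,T]$ that vanish, with their first derivatives, at both ends. The map $E:\gamma+X\to C^0$ is holomorphic on a ball of fixed radius, and its derivatives are bounded independently of $T$. Put

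$$\Sigma=\{\mu\in\mathbb C:0<|\mu|<3,\ |\arg\mu|<\pi/4\},\qquad \nu=\max(|\mu|,T^{-2}).$$

**Lemma 4.** *There is $a_2>0$ with the following property. Suppose that $\mu\in\Sigma\cup\{0\}$, $q\in\gamma+X$, and*

$$\|q-\gamma\|_{C^4}\le a_2,\qquad \|E(q)\|_\infty\le a_2\nu.$$

*Then $E'(q)+\mu:X\to C^0$ is invertible, and its inverse has norm at most $C/\nu$. For real $q$ and $\mu$, the form $A_q+\mu$ is positive definite.*

*Proof.* Suppose that $(E'(q)+\mu)\xi=F$ with $\xi\in X$.

*Step 1: Choice of test function.* The map $\xi_0\mapsto\xi_0+(\Pi\xi_0)(\dot q-\dot\gamma)$ is within $Ca_2$ of the identity on $H_0^2$. We can therefore write $\xi=\psi\dot q+\eta$, where $(\psi,\eta)$ is the canonical pair of some $\xi_0$.

Fix $t_0\in[0,T]$ and a small constant $\delta$. Define

$$\kappa=\delta\sqrt\nu,\qquad \rho=\exp(-\kappa\langle t-t_0\rangle),\qquad N^2=\int\rho^2\big(|v|^2+\nu|\psi|^2\big).$$

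We test the equation with $\xi_2=\rho^2(\bar\psi\dot q+\bar\eta)$. This function comes from the pair $(\rho^2\bar\psi,\rho^2\bar\eta)$, whose strain we call $v_2$.

*Step 2: The main term of (5).* We have $|\dot\rho|+|\ddot\rho|\le C\kappa\rho$. Moving $\rho$ through a derivative therefore changes a strain by a term of size $\kappa(|\psi|+|v|)$, times the weight. Also, $K_q-K_\gamma=O(a_2)$. Apply (5) at $\gamma$ to the pair $(\rho\psi,\rho\eta)$ and its conjugate. These observations give

$$\int K_q(v,v_2)=A_\gamma(\rho\xi_0,\rho\bar\xi_0)+O(\delta+a_2)N^2.$$

By (A1), applied to real and imaginary parts, the first term on the right is at least $c\sum_jd_j(\rho\xi_0)^2$. Moreover,

$$\rho(j)\,d_j(\xi_0)\le d_j(\rho\xi_0)+C\kappa\rho(j)\big\||\psi|+|v|\big\|_{L^2(j,j+2)}.$$

Lemma 2 now implies

$$\operatorname{Re}\int K_q(v,v_2)\ge c\int\rho^2|v|^2-C(\delta+a_2)N^2.$$

*Step 3: The remaining terms.* The term of (5) containing $E(q)$ is at most

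$$Ca_2\nu\int\rho^2(|\psi|+|v|)^2\le Ca_2N^2.$$

Next, $\xi\cdot\xi_2=\rho^2\big(|\xi_0|^2+O(a_2)(|\psi|+|v|)^2\big)$. Locality of $\Pi$ gives $\|\rho\psi\|\le C\|\rho\xi_0\|$, and $\operatorname{Re}\mu\ge|\mu|/\sqrt2$. Hence

$$\operatorname{Re}\Big(\mu\int\xi\cdot\xi_2\Big)\ge c|\mu|\,\|\rho\psi\|^2-Ca_2N^2.$$

We also have

$$N^2\le C\int\rho^2\big(|v|^2+|\mu||\psi|^2\big).$$

This is immediate if $\nu=|\mu|$. If $\nu=T^{-2}$, then $\rho$ varies by a bounded factor on $[0,T]$, and it follows from Poincaré's inequality.

Fix $\delta$ small, and then $a_2$ small. Adding the estimates gives

$$cN^2\le\Big|\int F\cdot\xi_2\Big|\le C\|F\|_\infty\|\rho\|\,\nu^{-1/2}N.$$

Since $\|\rho\|\le C\nu^{-1/4}$, we conclude that $N\le C\nu^{-3/4}\|F\|_\infty$.

*Step 4: Pointwise bounds.* We have $\rho(t_0)\ge c$ and

$$|(\rho\psi)(t_0)|^2\le2\|\rho\psi\|\,\Big\|\tfrac{d}{dt}(\rho\psi)\Big\|\le C\nu^{-1/2}N^2\le C\nu^{-2}\|F\|_\infty^2.$$

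Sobolev's inequality also gives $|\eta(t_0)|\le CN$. As $t_0$ is arbitrary, $\|\xi\|_\infty\le C\|F\|_\infty/\nu$.

The differential equation bounds $\xi^{(4)}$ by $F$ and the lower derivatives of $\xi$. Interpolation on unit intervals then gives $\|\xi\|_{C^4}\le C\|F\|_\infty/\nu$. A fourth-order linear system with $4n$ boundary conditions is solvable whenever its solutions are unique, so the operator is invertible.

For real data, take $\rho\equiv1$. Then $\xi_2=\xi$, and Steps 2 and 3 prove positive definiteness. ∎

### B. The Regularization Path

**Lemma 5.** *There is $a_0>0$ such that the following holds for every real $q_0\in\gamma+X$ with $a:=\|q_0-\gamma\|_{C^4}\le a_0$. The equation*

$$E(q)+\mu(q-q_0)=0$$

*has a solution $q(\mu)$ that is holomorphic on $\Sigma$ and real for real $\mu$. It satisfies*

$$\|q(\mu)-\gamma\|_{C^4}\le Ca|\mu|/\nu,\qquad \|E(q(\mu))\|_\infty\le Ca|\mu|.$$

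*For real $\mu$, it also satisfies $e(q(\mu))\le Ca^2\mu$.*

*Proof.* In $\gamma+X$, solve the differential equation

$$\frac{dq_s}{ds}=\big(E'(q_s)+\mu\big)^{-1}\mu(q_0-\gamma),$$

starting from $\gamma$ at $s=0$. Along its solution,

$$E(q_s)+\mu(q_s-\gamma)=s\mu(q_0-\gamma).$$

While the hypotheses of Lemma 4 hold and $s\le1$, the velocity is at most $Ca|\mu|/\nu\le Ca$. The last identity then gives $\|E(q_s)\|_\infty\le Ca|\mu|$. For small $a_0$, both hypotheses hold with room to spare, so the solution extends to $s=1$.

Let $q(\mu)$ be its endpoint. The vector field is holomorphic in $(q,\mu)$, so $q(\mu)$ is holomorphic. Integrating $\frac{d}{ds}J(q_s)=\int E(q_s)\cdot\partial_sq_s$ gives the cost bound. ∎

Set $q(0)=\gamma$. For $\mu\in[0,1]$, let $\mathcal N_\mu(y)$ be the result of one full DDP step for $J_\mu$ from a real $y\in\gamma+X$.

If $\|y-q(\mu)\|_{C^4}\le c\nu$, then $y$ satisfies the hypotheses of Lemma 4. The DDP subproblem is therefore strictly convex, and Taylor's formula gives

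$$\|\mathcal N_\mu(y)-q(\mu)\|_{C^4}\le\frac C\nu\,\|y-q(\mu)\|_{C^4}^2. \tag{10}$$

### C. Final Algorithm

The region covered by (10) shrinks with $\mu$. However, the path is holomorphic in a strip of fixed width in $\log\mu$, so extrapolation can predict it with exponentially small error. The algorithm uses no knowledge of the gait or its period.

**Algorithm 1** (input $q_0$ and $\varepsilon$).

1. Set $p=\lceil\log_2(1/\varepsilon)\rceil$ and $\mu_k=\exp(-k/(32p))$.
2. For $k=0,\dots,p-1$, obtain $y_k$ by applying $\mathcal N_{\mu_k}$ to $q_0$ a total of $\lceil\log_2(5p)\rceil$ times.
3. For $k=p,p+1,\dots$, set
$$\hat y_k=\sum_{i=1}^p(-1)^{i+1}\binom pi y_{k-i},\qquad y_k=\mathcal N_{\mu_k}(\hat y_k).$$
4. Return $y_k$ at the first $k$ with $\mu_k\le\varepsilon$.

**Theorem 4.** *For every nondegenerate gait there are $a_0,\varepsilon_0>0$, independent of $T\ge T_0$, with the following property. Let $q_0$ be admissible with $\|q_0-\gamma\|_{C^4}\le a_0$, and let $0<\varepsilon\le\varepsilon_0$. Then Algorithm 1 returns $y$ with $e(y)\le\varepsilon$ after $O(\log^2(1/\varepsilon))$ DDP steps.*

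*If the algorithm is run with accuracy $T^{-4}$ and followed by unregularized DDP, then $\|y-\gamma\|_{C^4}\le\varepsilon$ after $O(\log^2T+\log\log(1/\varepsilon))$ steps.*

*Proof.* We show by induction that

$$\|y_k-q(\mu_k)\|_{C^4}\le32^{-p}. \tag{11}$$

For $k<p$, we have $\mu_k\ge\frac12$ and $\|q_0-q(\mu_k)\|_{C^4}\le Ca_0$. For small $a_0$, (10) bounds the error after $i$ steps by $2^{-2^i}$. This proves (11) for these $k$.

By Lemma 5, $Q(z)=q(\exp(-z))-\gamma$ is holomorphic and bounded by $1$ on every disk of radius $\frac12$ centered at a real $z\ge0$. Cauchy's estimate gives $\|Q^{(p)}(z)\|_{C^4}\le(2p)^p$. A $p$-th difference of $Q$ with spacing $1/(32p)$ therefore has norm at most $16^{-p}$.

For $k\ge p$, the coefficients of the predictor sum to one, and their absolute values sum to less than $2^p$. Thus

$$\|\hat y_k-q(\mu_k)\|_{C^4}\le16^{-p}+2^p\,32^{-p}=2\cdot16^{-p}.$$

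Throughout the run, $\nu\ge\varepsilon/2\ge2^{-p-1}$. For small $\varepsilon_0$, (10) applies and gives error at most $C\,2^p\,256^{-p}\le32^{-p}$. This proves (11).

At termination, Lemma 5 and (11) give $e(y)\le Ca_0^2\varepsilon+C\varepsilon^5\le\varepsilon$. Step 2 uses $O(p\log p)$ DDP steps, and Step 3 uses $O(p^2)$.

With accuracy $T^{-4}$, the output is within $Ca_0T^{-2}+T^{-20}$ of $\gamma$ in $C^4$. Estimate (10) with $\mu=0$ then gives quadratic convergence. ∎

**Corollary 1 (Separation).** *Fix a nondegenerate gait. For every sufficiently small $\varepsilon$, there are a horizon $T=\Theta(\varepsilon^{-1/2})$ and a start for which the numbers of iterations needed to reach $e\le\varepsilon$ are as follows.*

| Method | Iterations |
|---|---|
| iLQR of the form (7) | $\Omega(1/\varepsilon)$ |
| Accelerated iLQR (9), staying in $\mathcal U$ | $\Omega\big(\varepsilon^{-1/2}/\log(2\Gamma)\big)$ |
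| Algorithm 1 | $O(\log^2(1/\varepsilon))$ |

*Proof.* Fix $a$ so small that $q^a$ satisfies the hypotheses of Theorems 2–4. Take the largest $T$ for which the lower bound $ca^2/T^2$ exceeds $\varepsilon$. ∎

The gain cannot be credited to extrapolation alone. If the SO tensor is deleted from Algorithm 1, the resulting method has the form (9) with $\Gamma\le2/\varepsilon$. Unless it leaves $\mathcal U$, it needs $\Omega(\varepsilon^{-1/2}/\log(1/\varepsilon))$ iterations to reach the same accuracy.

## VI. Discrete-Time Systems

The local slowdown needs neither periodicity nor full actuation. With $0<h\le1$ and $T=hk_f$, consider

$$\min\ h\sum_{k<k_f}\ell(x_k,u_k)+\ell_f(x_{k_f}),\qquad x_{k+1}=x_k+hf(x_k,u_k),\qquad x_0\text{ given}.$$

The increment $f$ may come from any one-step integrator of the Forward Dynamics. The costs are convex, and $\partial^2\ell\succeq\operatorname{diag}(0,rI)$ for some $r>0$.

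Put $\mathcal H=\ell+\lambda\cdot f$ and $z_k=(x_k,u_k,\lambda_{k+1})$. A stationary point satisfies

$$\frac{x_{k+1}-x_k}{h}=\mathcal H_\lambda(z_k),\qquad \frac{\lambda_k-\lambda_{k+1}}{h}=\mathcal H_x(z_k),\qquad 0=\mathcal H_u(z_k). \tag{12}$$

For a perturbation $\xi_k=(\xi_k^x,\xi_k^u)$ with $\xi_0^x=0$, define

$$(\mathcal C\xi)_k=(\xi_{k+1}^x-\xi_k^x)/h-f_x\xi_k^x-f_u\xi_k^u.$$

The exact Hessian is

$$A(\xi,\xi)=h\sum_k\xi_k^\top W_k\xi_k+\partial^2\ell_f[\xi_{k_f}^x,\xi_{k_f}^x],\qquad W_k=\partial_{(x,u)}^2\mathcal H(z_k).$$

The iLQR Hessian $B$ has $\partial^2\ell$ in place of $W_k$. Let $g$ be the minimum of $A/B$ over the nonzero solutions of $\mathcal C\xi=0$.

We use the following result [9, Theorem 2]. At a stationary point satisfying the SO sufficient condition, full-step iLQR and Gauss–Newton single and multiple shooting have the same local contraction factor. It is the least $\kappa$ such that $-\kappa B\preceq A-B\preceq\kappa B$ on $\ker\mathcal C$. In particular, it is at least $1-g$.

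Fix an integer $p\ge1$ and a bound $\Gamma$. We assume:

- **Smoothness.** The derivatives of $f,\ell,\ell_f$ up to order $p+2$ are bounded on bounded sets, uniformly in $h$. The sequence $z_k$ and its divided differences up to order $p$ are bounded by $\Gamma$.
- **Stabilizability.** There are gains $|G_k|\le\Gamma$ for which the transition matrices of $I+h(f_x+f_uG_k)$ from step $i$ to step $k$ have norm at most $\Gamma\exp(-h(k-i)/\Gamma)$.

Let $\zeta_k=(\zeta_k^x,\zeta_k^u,\pi_{k+1})$ be the derivative at $0$ of the polynomial that takes the value $z_{k+i}$ at $ih$, for $i=0,\dots,p$. Let $m_u$ be the mean of $|\zeta_k^u|^2$ over the middle third of the horizon. It measures how much the control keeps changing.

**Theorem 5.** *Under these assumptions, if $T\ge6(p+2)$ and $m_u>0$, then*

$$g\le C\,\frac{T^{-2}+h^p}{m_u}.$$

*The constant depends only on $p,\Gamma,r$, and the derivative bounds.*

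*Proof.* The sequence $\zeta_k$ is obtained from $z_k$ by a fixed linear difference formula. Apply that formula to (12). If $Z$ is the interpolating polynomial, the formula differentiates $\nabla\mathcal H\circ Z$ with error $O(h^p)$. With $y_k=(\zeta_k^x,\zeta_k^u)$, this gives, away from the ends,

$$\mathcal Cy=O(h^p),$$

$$y_k^\top W_kw_k=\frac{\pi_k-\pi_{k+1}}{h}\cdot w_k^x-\pi_{k+1}\cdot(f_xw_k^x+f_uw_k^u)+O(h^p|w_k|)$$

for every perturbation $w$.

Choose a cutoff $0\le\phi_k\le1$ that equals $1$ on the middle third and is supported where $kh\in[T/6,5T/6]$. We may require that $\phi_k'=(\phi_{k+1}-\phi_k)/h$ is $O(1/T)$. Write $\|w\|^2=h\sum_k|w_k|^2$. Summation by parts gives

$$A(\phi y,w)=h\sum_k\pi_{k+1}\cdot\big(\phi_k(\mathcal Cw)_k+\phi_k'w_{k+1}^x\big)+O(h^p\|\phi\|\|w\|). \tag{13}$$

Moreover, $\mathcal C(\phi y)_k=\phi_k'\zeta_{k+1}^x+O(h^p\phi_k)$.

Let $s$ solve $\mathcal Cs=-\mathcal C(\phi y)$ with $s_0^x=0$ and $s_k^u=G_ks_k^x$. Put $\omega=T^{-2}+h^p$. Stabilizability and Young's inequality give

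$$\|s\|^2+|s_{k_f}^x|^2\le CT\omega.$$

The perturbation $\xi=\phi y+s$ lies in $\ker\mathcal C$. Apply (13) to $w=\phi y+2s$, for which $\mathcal Cw=-\mathcal C(\phi y)$. The terms of size $\phi\phi'$ cancel, leaving

$$A(\phi y,\phi y+2s)=h\sum_k\pi_{k+1}\cdot\big(h\phi_k'^2\zeta_{k+1}^x+2\phi_k's_{k+1}^x\big)+O(Th^p)=O(T\omega).$$

Adding $A(s,s)$ gives $A(\xi,\xi)\le CT\omega$. On the other hand,

$$B(\xi,\xi)\ge r\big(\tfrac12\|\phi\zeta^u\|^2-\|s\|^2\big)\ge cTm_u-CT\omega.$$

This proves the theorem when $m_u$ exceeds a constant multiple of $\omega$. Otherwise it is enough to show $g\le C$, which follows by perturbing only the last control. ∎

Thus, when $m_u$ is bounded below, iLQR cannot have a local rate that is uniform over long horizons and fine time steps. The same test function shows that $A$ is not uniformly coercive on $\ker\mathcal C$. Analyses based on a uniform SO sufficient condition therefore exclude these motions.

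## VII. Conclusion

At a nondegenerate gait of problem (2), the SO derivatives of the dynamics restore the time-shift symmetry that iLQR discards. Used along a regularization path, they reduce the worst-case iteration count near the gait from $\Omega(1/\varepsilon)$ to $O(\log^2(1/\varepsilon))$. The factor $mT^2/(\pi^2S)$, which can be computed from a single stride, gives the asymptotic time scale of the slowest iLQR mode.

The nonlinear results are local to the gait, their constants depend on the robot, and no timing experiments were performed. The lower bounds concern the stated classes of methods and are not oracle bounds. They do not cover methods that optimize the time parametrization or rebuild the Hessian from differences of gradients. Extending Theorem 4 to impacts and to exact underactuation constraints remains open.

## Appendix: Existence of Nondegenerate Gaits

**Proposition 1.** *Suppose that the unforced system $\mathrm{ID}=0$ has a periodic orbit $\gamma_0$. Assume that its Floquet multipliers, apart from a simple multiplier $1$, lie off the unit circle. Let $\ell=\epsilon\ell_0$, where $\ell_0$ is analytic and $\partial^2\ell_0\succ0$. For all small $\epsilon>0$, there is a nondegenerate gait near $\gamma_0$.*

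*Proof.* Scale time so that the period is $1$. At $\epsilon=0$, the orbit is a gait and

$$A_{\gamma_0}(\xi,\xi)=\int r^\top Rr,\qquad r=\partial\mathrm{ID}[\mathsf j\xi].$$

Split $(\xi,\dot\xi)=s\,(\dot\gamma_0,\ddot\gamma_0)+y$ along the Floquet subspaces. Then $|\dot s|\le C|r|$. The compactly supported function $y$ solves a forced equation with an exponential dichotomy, so $\|y\|_{H^1}\le C\|r\|$. Hence $\sum_jd_j(\xi)^2\le C\|r\|^2$, which is (A1).

As in Sec. IV-A, the periodic kernel of $E'(\gamma_0)$ is then spanned by $\dot\gamma_0$. The implicit function theorem gives periodic solutions of

$$E(\gamma_\epsilon)=\lambda_\epsilon\dot\gamma_0,\qquad \int_0^1(\gamma_\epsilon-\gamma_0)\cdot\dot\gamma_0=0,$$

with $\gamma_\epsilon\to\gamma_0$ in $C^4$. Shift invariance gives $\int_0^1E(\gamma_\epsilon)\cdot\dot\gamma_\epsilon=0$. Therefore $\lambda_\epsilon=0$, and $\gamma_\epsilon$ is a gait.

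Given a compactly supported $\xi$, translate it by an integer and choose $T$ so that its support lies in $(0,T)$. As in Step 1 of Lemma 4, write $\xi=\psi\dot\gamma_\epsilon+\eta$ with $(\psi,\eta)$ canonical for $\gamma_0$. The form $K$ depends continuously on $\epsilon$. Lemmas 1 and 2, which do not use (A2), thus give

$$A_{\gamma_\epsilon}(\xi,\xi)\ge(c-o(1))\|v\|^2.$$

The distances defined by $\gamma_\epsilon$ satisfy $d_j(\xi)\le C\|v\|_{L^2(j,j+2)}$. This proves (A1). Condition (A2) holds because $\partial^2\ell\succ0$. ∎

The van der Pol oscillator with a small quadratic state cost is a one-joint example. The proposition also applies to any analytic passive walking model with a hyperbolic limit cycle in a uniformly moving frame.

## References

[1] W. Li and E. Todorov, "Iterative linear quadratic regulator design for nonlinear biological movement systems," *ICINCO*, 2004.

[2] Y. Tassa, T. Erez, and E. Todorov, "Synthesis and stabilization of complex behaviors through online trajectory optimization," *IROS*, 2012.

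[3] D. Mayne, "A second-order gradient method for determining optimal trajectories of non-linear discrete-time systems," *Int. J. Control*, vol. 3, 1966.

[4] S. Singh, R. P. Russell, and P. M. Wensing, "On second-order derivatives of rigid-body dynamics: Theory & implementation," arXiv:2302.06001.

[5] J. N. Nganga and P. M. Wensing, "Accelerating second-order differential dynamic programming for rigid-body systems," *IEEE Robot. Autom. Lett.*, vol. 6, 2021.

[6] S. Singh, J. N. Nganga, and P. M. Wensing, "Second-order rigid-body dynamics derivatives: A recursive method for the vector-tensor product," arXiv:2612.17758.

[7] H.-A. Cărămizaru, S. Wang, C. Mastalli, and M. Mistry, "Contracted derivatives for multibody dynamics: Analysis and optimization," arXiv:2612.03114.

[8] D. M. Murray and S. J. Yakowitz, "Differential dynamic programming and Newton's method for discrete optimal control problems," *J. Optim. Theory Appl.*, vol. 43, 1984.

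[9] K. Baumgärtner, F. Messerer, and M. Diehl, "Local convergence behaviour of generalized Gauss-Newton multiple shooting, single shooting and differential dynamic programming," arXiv:2301.04047.

[10] V. Roulet, S. Srinivasa, M. Fazel, and Z. Harchaoui, "On global and local convergence of iterative linear quadratic optimization algorithms for discrete time nonlinear control," arXiv:2204.02322.

[11] S. Na, S. Shin, M. Anitescu, and V. M. Zavala, "On the convergence of overlapping Schwarz decomposition for nonlinear optimal control," arXiv:2005.06674.

[12] Abhijeet and S. Chakravorty, "A sequential quadratic programming perspective on optimal control," arXiv:2510.03475.

[13] J. L. Speyer and R. T. Evans, "A second variational theory for optimal periodic processes," *IEEE Trans. Autom. Control*, vol. 29, 1984.

[14] A. Doelman, B. Sandstede, A. Scheel, and G. Schneider, "The dynamics of modulated wave trains," *Mem. Amer. Math. Soc.*, vol. 199, 2009.

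[15] L. Bronsard and R. V. Kohn, "On the slowness of phase boundary motion in one space dimension," *Comm. Pure Appl. Math.*, vol. 43, 1990.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.

[18] E. L. Allgower and K. Georg, *Numerical Continuation Methods: An Introduction*. Springer, 1990.

[19] Y. Zhu and R. Liu, "An algorithmic view of $\ell_2$ regularization and some path-following algorithms," arXiv:2107.03322.

[20] V. Kurtz, A. Castro, A. Ö. Önol, and H. Lin, "Inverse dynamics trajectory optimization for contact-implicit model predictive control," arXiv:2309.01813.
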